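# Sharp error tolerances for an inertial proximal method under dry friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a Hilbert space of dimension at least three, $A$ an everywhere defined maximal monotone operator with $0\in\operatorname{int}A(0)$, and $g$ a closed convex function. We study the inexact algorithm

$$(\mathcal A_\varepsilon)\qquad (x_n-2x_{n-1}+x_{n-2})/\lambda_n^2+A\big((x_n-x_{n-1})/\lambda_n\big)+(\partial g)^{\varepsilon_n}(x_n)\ni0,$$

with nondecreasing steps $\lambda_n>0$ and nonincreasing tolerances $\varepsilon_n\ge0$. If $g$ is bounded below, summable tolerances preserve the strong convergence that Cabot proved for the exact algorithm. We show that summability cannot be weakened unless $A(0)$ is an ellipsoid: for every other law, a single strongly convex potential has a divergent trajectory for each nonsummable $(\varepsilon_n)$. For ellipsoids we find the exact conditions, under a regularity assumption satisfied by all isotropic laws. They are $\varepsilon_n\to0$ for strongly convex potentials and, for supercoercive potentials, $\sum\varepsilon_n^2<\infty$ for weak convergence and $\sum\varepsilon_n<\infty$ for strong convergence in infinite dimension.

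*Mathematics Subject Classification.* 65K10, 47H05, 70F40, 52A21.

*Key words and phrases.* Inertial proximal algorithm, dry friction, enlargement of a monotone operator, nonsummable errors, characterization of ellipsoids.

## 1. Introduction

Starting from the oscillator of Adly–Attouch–Cabot [3], Cabot [11] introduced the algorithm $(\mathcal A_\varepsilon)$ with $\varepsilon_n\equiv0$; see also Baji–Cabot [7]. He showed that the dry friction condition $0\in\operatorname{int}A(0)$ makes the iterates converge strongly to a solution of $0\in A(0)+\partial g(x)$. His report ends by proposing to replace the operators with their $\varepsilon$-enlargements. Our purpose is to determine how large these enlargements may be.

For a maximal monotone operator $B$, the enlargement of Burachik–Iusem–Svaiter [9] is

$$B^\varepsilon(x):=\{v:\ \langle v-w,x-y\rangle\ge-\varepsilon\ \text{ whenever } w\in B(y)\}.$$

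The set $(\partial g)^\varepsilon(x)$ contains the $\varepsilon$-subdifferential $\partial_\varepsilon g(x)$. We prove convergence for the larger set and build all counterexamples with the smaller one, so the thresholds hold for both.

With linear damping in place of dry friction, inexact inertial methods were analysed under summability conditions by Alvarez [5] and Moudafi–Elisabeth [19]. Some nonsummable errors are treated in [16, 18], also without dry friction. The later work on dry friction [1, 2, 4] deals mainly with smooth potentials. There, Adly–Attouch [2] and Adly–Attouch–Le [4] found that additive errors on the force need only tend to zero, because friction absorbs small forces. They handle a nonsmooth potential through its Moreau envelope.

Near a kink of $g$, however, an $\varepsilon$-subgradient can be far from every subgradient, however small $\varepsilon$ is. The admissible errors then depend on the *shape* of $A(0)$. The table gives the necessary and sufficient condition for convergence of all trajectories, for all potentials in a class. It assumes $\dim H\ge3$, nondecreasing steps and nonincreasing tolerances (see Theorem 5.1).

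| Potentials | Convergence | $A(0)$ not an ellipsoid | $A(0)$ an ellipsoid |
|---|---|---|---|
| strongly convex | strong | $\sum\varepsilon_n<\infty$ | $\varepsilon_n\to0$ |
| convex, supercoercive | weak | $\sum\varepsilon_n<\infty$ | $\sum\varepsilon_n^2<\infty$ |
| convex, supercoercive | strong, $\dim H=\infty$ | $\sum\varepsilon_n<\infty$ | $\sum\varepsilon_n<\infty$ |

The last column requires a regularity condition on $A$ at the origin, which holds for all the isotropic laws of [11]. The other column requires none.

Thus, with $\varepsilon_n=1/n$ in $\mathbb R^3$, Euclidean Coulomb friction gives convergence for every closed convex potential that has a minimizer. Componentwise Coulomb friction fails even on a strongly convex potential, for which the ordinary proximal method tolerates any vanishing errors.

The counterexamples borrow two ideas from mechanics: crawling by periodic changes of shape (see [12, 14]), and the smoothing of a discontinuous law by dither [21]. We also use a theorem of Kakutani [15] and an example of Baillon [6], whose transfer to the ordinary proximal method is due to Güler [13].

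Section 2 treats summable tolerances. Section 3 proves their necessity when $A(0)$ is not an ellipsoid, and Section 4 deals with ellipsoids. Section 5 assembles the main result and illustrates it.

## 2. Algorithm $(\mathcal A_\varepsilon)$. Summable tolerances

Throughout, $H\neq\{0\}$ is a real Hilbert space with closed unit ball $\mathbb B$. The operator $A$ is maximal monotone, $\operatorname{dom}A=H$, and $C:=A(0)$ contains $r\mathbb B$ for some $r>0$. We write $\sigma$ for the support function of $C$. The steps $(\lambda_n)_{n\ge1}$ are positive and nondecreasing. The tolerances are nonnegative, and are assumed nonincreasing only where this is stated.

A *potential* is a closed proper convex function. A *trajectory* is a sequence $(x_n)_{n\ge-1}$ satisfying $(\mathcal A_\varepsilon)$ for $n\ge1$. Set

$$d_n:=x_n-x_{n-1},\qquad b_n:=(d_n-d_{n-1})/\lambda_n^2,\qquad k_n:=|d_n|^2/(2\lambda_n^2).$$

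The algorithm reads

$$a_n+b_n+v_n=0,\qquad a_n\in A(d_n/\lambda_n),\qquad v_n\in(\partial g)^{\varepsilon_n}(x_n).\tag{1}$$

Since the steps are nondecreasing, for $n\ge2$ we have

$$\langle b_n,d_n\rangle\ge k_n-k_{n-1}+\tfrac12\lambda_1^2|b_n|^2.\tag{2}$$

The letter $K$ denotes a constant independent of $n$, which may change from line to line.

**Lemma 2.1.** *There are $K_0,s_0>0$ such that, for $\lambda\ge\lambda_1$ and $a\in A(d/\lambda)$:*

*(i) $\langle a,d\rangle\ge\sigma(d)\ge r|d|$;*

*(ii) $|a|\le K_0$ if $|d|\le s_0$; in particular $\sigma\le K_0|\cdot|$;*

*(iii) $|a|\le K_0(1+\langle a,d\rangle)$.*

*Proof.* Item (i) follows from monotonicity. An everywhere defined monotone operator is locally bounded [8], so $A$ is bounded by some $R$ on some ball $\varrho\mathbb B$. This gives (ii) with $s_0=\varrho\lambda_1$. For $a\ne0$, monotonicity between $d/\lambda$ and $\varrho a/|a|$ gives

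$$\varrho|a|\le\langle a,d\rangle/\lambda+R|d|/\lambda+R\varrho,$$

and (iii) follows from (i). □

The energy of [11] has to be evaluated at auxiliary points. They come from the Brøndsted–Rockafellar property of enlargements [10], whose short proof we include.

**Proposition 2.1.** *Assume $\varepsilon_n\to0$. Along any trajectory there are $y_n\in H$ and $w_n\in\partial g(y_n)$ with*

$$|y_n-x_n|\le4\varepsilon_n/r,\qquad|w_n-v_n|\le r/4,\tag{3}$$

*such that $E_n:=g(y_n)+k_n$ satisfies, for large $n$,*

$$E_n-E_{n-1}\le-\tfrac r2|d_n|+K(\varepsilon_n+\varepsilon_{n-1}).\tag{4}$$

*Proof.* If $\varepsilon_n=0$, take $(y_n,w_n)=(x_n,v_n)$. Otherwise put $t=16\varepsilon_n/r^2$ and solve $y_n+tw_n=x_n+tv_n$ with $w_n\in\partial g(y_n)$. The enlargement inequality gives $t|w_n-v_n|^2\le\varepsilon_n$, whence (3).

Let $\delta_n=4(\varepsilon_n+\varepsilon_{n-1})/r$. Convexity gives $g(y_n)-g(y_{n-1})\le\langle w_n,d_n\rangle+\delta_n|w_n|$. By (1)–(3),

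$$E_n-E_{n-1}\le-\langle a_n,d_n\rangle+\tfrac r4|d_n|-\tfrac12\lambda_1^2|b_n|^2+\delta_n\big(\tfrac r4+|a_n|+|b_n|\big).$$

Now use Lemma 2.1 and $|b_n|\le1+|b_n|^2$. Inequality (4) follows once $K_0\delta_n\le1/4$ and $\delta_n\le\lambda_1^2/2$. □

**Theorem 2.1.** *(i) If $\inf g>-\infty$ and $\sum\varepsilon_n<\infty$, every trajectory has finite length, that is $\sum|d_n|<\infty$, and hence converges strongly.*

*(ii) If $\varepsilon_n\to0$ and a trajectory converges strongly to $x_\infty$, then $0\in A(0)+\partial g(x_\infty)$.*

*Proof.* For (i), sum (4). In (ii), $d_n$ and $b_n$ tend to zero and $(a_n)$ is bounded. Along a subsequence, $a_n\rightharpoonup a\in A(0)$ and $v_n\rightharpoonup-a$. Passing to the limit in the enlargement inequality and using maximality, we get $-a\in\partial g(x_\infty)$. □

**Remark 2.1.** Enlarging $A$ is a simpler matter. If $a_n\in A^{\nu_n}(d_n/\lambda_n)$, items (i) and (iii) of Lemma 2.1 hold with $\langle a_n,d_n\rangle+\lambda_n\nu_n$ in place of $\langle a_n,d_n\rangle$. Hence (4) only gains the term $\lambda_n\nu_n$, and Theorem 2.1(i) persists if $\sum\lambda_n\nu_n<\infty$.

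This condition is necessary. The same two items give $\frac r2\mathbb B\subset A^{2K_0|w|}(w)$ for $|w|\le1/(2K_0\lambda_1)$. So, for $g=\frac12|\cdot|^2$ and small $\kappa>0$, every sequence in $\frac r4\mathbb B$ starting at rest with $|d_n|\le\kappa\min(1,\lambda_n\nu_n)$ is admissible. From now on $A$ is exact.

## 3. Divergence when $A(0)$ is not an ellipsoid

### 3.1. Shaking the potential

We generate errors by performing exact steps for a slightly translated potential. Let $Y\subset H$ be a closed subspace and $f:Y\to\mathbb R$ a continuous convex function such that, for some $\eta>0$,

$$f(z)-f(z+\delta)\le\sigma(\delta)-\eta|\delta|\qquad(z,\delta\in Y).\tag{5}$$

Extend $f$ by $+\infty$ outside $Y$. Start from $x_{-1}=x_0=z_0\in Y$ and $\pi_0=0$. Given vectors $\pi_1,\pi_2,\dots$, which may be chosen one at a time, define $x_n$ by

$$a_n+b_n+v_n=0,\quad a_n\in A(d_n/\lambda_n),\quad v_n\in\partial f(z_n),\quad z_n:=x_n-\pi_n.\tag{6}$$

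This system is solvable by the sum theorem for maximal monotone operators, because $\operatorname{dom}A=H$. Put

$$L:=K_0+1,\qquad f_L(x):=\inf_{z\in Y}\{f(z)+L|x-z|\}.$$

**Lemma 3.1.** *There are $\pi_*\in\,]0,1]$ and $K_*$, depending only on $A,\lambda_1,\eta$, such that the following holds as long as $|\pi_n|\le\pi_*$.*

*(i) $|d_n|\le K_*|\pi_n-\pi_{n-1}|\le s_0$ and $|v_n|\le L$.*

*(ii) If a potential $g$ satisfies $g\ge f_L$ and $g(x_n)\le f(z_n)+(L+1)|\pi_n|$, then $v_n\in\partial_{(2L+1)|\pi_n|}\,g(x_n)$.*

*Proof.* (i) Let $K_*=2+8K_0/\eta$, $\Delta=\pi_n-\pi_{n-1}$ and $\delta=z_n-z_{n-1}$, so that $d_n=\delta+\Delta$. Assume inductively that $|d_{n-1}|\le2K_*\pi_*$. For small $\pi_*$,

$$-\langle b_n,\delta\rangle\le(|\Delta|+|d_{n-1}|)\,|\delta|/\lambda_1^2\le\tfrac\eta2|\delta|.$$

By (5),

$$-\langle v_n,\delta\rangle\le f(z_{n-1})-f(z_n)\le\sigma(d_n)+K_0|\Delta|-\eta|\delta|.$$

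Insert these bounds in $\langle a_n,d_n\rangle=\langle a_n,\Delta\rangle-\langle b_n+v_n,\delta\rangle$ and apply Lemma 2.1(iii):

$$(1-K_0|\Delta|)\langle a_n,d_n\rangle\le\sigma(d_n)+2K_0|\Delta|-\tfrac\eta2|\delta|.$$

If $K_0|\Delta|\le1$, Lemma 2.1(i)–(ii) yields $\frac\eta2|\delta|\le2K_0|\Delta|+K_0^2|\Delta||d_n|$. If also $K_0^2|\Delta|\le\eta/4$, we obtain $|d_n|\le K_*|\Delta|$. Decreasing $\pi_*$ ensures $2K_*\pi_*\le s_0$ and $|b_n|\le1$, so $|v_n|\le L$.

(ii) Since $v_n\in\partial f(z_n)$ and $|v_n|\le L$, for every $x$ we have

$$g(x)\ge f_L(x)\ge f(z_n)+\langle v_n,x-z_n\rangle\ge g(x_n)+\langle v_n,x-x_n\rangle-(2L+1)|\pi_n|.\qquad\square$$

**Corollary 3.1.** *Let $g=L|\cdot|+\frac12|\cdot|^2$. If all trajectories converge, then $\varepsilon_n\to0$. If all have finite length, then $\sum\varepsilon_n<\infty$.*

*Proof.* Take $Y=\{0\}$, $f(0)=0$ and $x_n=\pi_n=(-1)^n\min\{\pi_*,\varepsilon_n/(2L+1)\}\,e$ with $|e|=1$. □

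This example also shows that positive tolerances can destroy finite convergence, although $0\in\operatorname{int}(A(0)+\partial g(0))$. For nonsmooth $g$ this interior condition, used in [11, Theorem 4.1(iii)], is in fact insufficient even without errors. On $\mathbb R$, take $A=\partial(|\cdot|+|\cdot|^2)$, $g=|\cdot|+\frac12|\cdot|^2$, $\lambda_n=1$ and $x_n=2^{-n}$. We make no use of that statement.

### 3.2. A characterization of ellipsoids

An *ellipsoid* is a set $c+M^{1/2}\mathbb B$, where $c\in H$ and $M$ is bounded, self-adjoint and coercive.

For a unit vector $e$, let $J_e:=\,]-\sigma(-e),\sigma(e)[$. For $p\perp e$ and $h\in J_e$, define the nonempty compact interval

$$[\underline\tau_h(p),\overline\tau_h(p)]:=\operatorname*{argmin}_{t\in\mathbb R}\ \{\sigma(p+te)-ht\}.$$

It describes the slip along $e$ caused by an imposed sideways displacement $p$, under a force $h$ along $e$. Its endpoints are positively homogeneous in $p$. As functions of $h$, they are the left and right derivatives of the conjugate of $t\mapsto\sigma(p+te)$. Hence both are nondecreasing, $\underline\tau_h(p)$ is lower semicontinuous, and $\overline\tau_h(p)$ is upper semicontinuous.

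The next proposition says that, unless $C$ is an ellipsoid, one can crawl both forwards and backwards under the same force.

**Proposition 3.1.** *Assume that $\dim H\ge3$ and that $C$ is not an ellipsoid. There exist a unit vector $e$, a nondegenerate compact interval $I\subset J_e$, and two families $(p_i^+)_{i\le m}$, $(p_i^-)_{i\le m}$ in $e^\perp$, each with zero sum, such that*

$$\sum_i\underline\tau_h(p_i^+)>0>\sum_i\overline\tau_h(p_i^-)\qquad(h\in I).\tag{7}$$

*Proof.* By semicontinuity it suffices to obtain (7) for one $h$. Families of different lengths can be padded with zeros. Suppose that this is impossible. We prove in five steps that $C$ is an ellipsoid.

In the first four steps we work in a fixed three-dimensional subspace $E$, to which $\sigma$ is restricted. For a unit vector $e\in E$, let $U_+$ (resp. $U_-$) be the set of $h\in J_e$ for which some zero-sum family in $E\cap e^\perp$ satisfies the first (resp. second) inequality of (7). These sets are open and, by assumption, disjoint.

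Fix a countable base of open balls of $E$. For each ball $D$ of the base such that $\partial\sigma(D)$ is not a singleton, choose distinct $c_D,c_D'\in\partial\sigma(D)$. Call $e$ *generic* if $\sigma$ is differentiable at $\pm e$ and $\langle c_D-c'_D,e\rangle\ne0$ for all these $D$. Almost every unit vector is generic. In steps (i)–(iii), $e$ is generic.

(i) *Some $h\in J_e$ lies outside $U_+\cup U_-$.* By connectedness, it is enough to show that both sets are nonempty. Suppose $U_+=\emptyset$ and fix $p\perp e$, $p\ne0$. Then $\underline\tau_h(p)+\underline\tau_h(-p)\le0$ for all $h$. As $h\uparrow\sigma(e)$, the two terms therefore have finite limits $\tau_+$ and $\tau_-$, with $\tau_++\tau_-\le0$.

The number $\tau_\pm$ minimizes $t\mapsto\sigma(\pm p+te)-\sigma(e)t$. This function tends to $\pm\langle\nabla\sigma(e),p\rangle$ as $t\to+\infty$. Adding the two resulting inequalities gives

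$$\sigma(p+\tau_+e)+\sigma(-p+\tau_-e)\le\sigma(e)(\tau_++\tau_-)\le0,$$

which contradicts $\sigma\ge r|\cdot|$. Replacing $e$ by $-e$ shows that $U_-\ne\emptyset$.

(ii) *For this $h$ there are linear forms on $e^\perp$ with $\ell_1\ge\underline\tau_h$ and $\ell_2\le\overline\tau_h$.* The finite sums of vectors $p+\underline\tau_h(p)e$ form a convex cone. It does not contain $e$, because $h\notin U_+$. Separation gives $\zeta\neq0$ with $\langle\zeta,e\rangle\ge0$ and

$$\langle\zeta,p\rangle+\underline\tau_h(p)\langle\zeta,e\rangle\le0\qquad(p\perp e).$$

The equality $\langle\zeta,e\rangle=0$ would force $\zeta=0$. We can thus take $\ell_1=-\langle\zeta,\cdot\rangle/\langle\zeta,e\rangle$. The form $\ell_2$ is obtained symmetrically.

(iii) *We have $\ell_1=\ell_2$.* Otherwise

$$W=\{p+te:\ p\perp e,\ \ell_1(p)<t<\ell_2(p)\}$$

is a nonempty open convex wedge. At its points, $\underline\tau_h(p)<t<\overline\tau_h(p)$, so every $c\in\partial\sigma(W)$ satisfies $\langle c,e\rangle=h$. By genericity, $\partial\sigma(D)$ is a singleton for each ball $D\subset W$ of the base. Hence $\sigma$ is affine on $W$ and on its closure. That closure contains a line through $0$, which again contradicts $\sigma\ge r|\cdot|$.

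(iv) *On $E$, $\sigma$ is a Euclidean norm plus a linear form.* By (ii) and (iii), the plane $\Pi=\{p+\ell_1(p)e:\ p\perp e\}$ satisfies

$$\sigma(q+te)\ge\sigma(q)+ht\qquad(q\in\Pi,\ t\in\mathbb R).\tag{8}$$

By density and compactness, a number $h$ and a plane $\Pi$ satisfying (8) exist for every unit vector $e\in E$.

Let $\psi$ and $\chi$ be the even and odd parts of $\sigma$. Then $\psi$ is a norm, and (8) gives $\psi(q+te)\ge\psi(q)$. Thus $e\notin\Pi$, and the projection onto $\Pi$ along $e$ has norm one. Its adjoint is a norm-one projection of the dual space onto the annihilator of $e$.

Kakutani's theorem [15] states that a three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one. So the dual of $\psi$ is Euclidean, and hence so is $\psi$. It follows that $\Pi$ is the $\psi$-orthogonal complement of $e$.

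Since $\partial\sigma(q)-\partial\sigma(-q)=2\partial\psi(q)$, the function $\sigma$ is differentiable off the origin. By (8), $D\chi(q)e=h$ for all nonzero $q\in\Pi$. We may therefore define $\ell(x):=D\chi(q)x$, using any $q\ne0$ that is $\psi$-orthogonal to $x$. Any two vectors admit a common $q$, so $\ell$ is linear. The function $\chi-\ell$ has zero tangential derivative on the unit sphere of $\psi$. It is thus constant there and, being odd, vanishes.

(v) As $E$ was arbitrary, on $H$ the norm $\psi$ satisfies the parallelogram law and $\chi$ is linear. Since $r|\cdot|\le\sigma\le K_0|\cdot|$, we get $\sigma(x)=\langle Mx,x\rangle^{1/2}+\langle c,x\rangle$ with $M$ bounded, self-adjoint and coercive. This means $C=c+M^{1/2}\mathbb B$. □

### 3.3. Crawling trajectories

**Theorem 3.1.** *Assume that $\dim H\ge3$ and that $A(0)$ is not an ellipsoid. There is a unit vector $e$ such that the potential*

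$$g(x)=\tfrac12|x|^2+L\operatorname{dist}(x,\mathbb Re)$$

*has, for every nonincreasing $(\varepsilon_n)$ with $\sum\varepsilon_n=\infty$, a bounded trajectory that does not converge weakly.*

*Proof.* Take the objects of Proposition 3.1 and write $I=[h_0-2\delta,h_0+2\delta]$. Let $\varphi$ be the convex $C^1$ function equal to $\xi^2/2$ on $-I$ and affine on each side of $-I$. Set $Y=\mathbb Re$ and $f(\xi e)=\varphi(\xi)$. Since $-\varphi'$ takes its values in $I\subset J_e$, condition (5) holds.

We use (6) with $\pi_n\perp e$, $z_n=\xi_ne$ and $\xi_0=-h_0$. Then

$$\langle a_n+b_n,e\rangle=-\varphi'(\xi_n).\tag{9}$$

A *cycle* of sign $\pm$ and amplitude $t>0$ consists of $m$ steps in which $\pi_n$ has the increments $tp_1^\pm,\dots,tp_m^\pm$. It brings $\pi_n$ back to $0$.

We claim that there are $t_0,\nu>0$ such that, when all amplitudes are at most $t_0$, each cycle of sign $\pm$ and amplitude $t$ increases $\pm\xi$ by at least $\nu t$.

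Suppose not, and take offending cycles of a common sign as $t_0,\nu\to0$. Their steps have the form $t(p_i^\pm+\tau_ie)$, with $\tau_i$ bounded by Lemma 3.1. Pass to a subsequence along which each $\tau_i$ converges to some $\tau_i^*$ and the friction force at the $i$-th step converges weakly to some $c_i\in C$. Then $\pm\sum_i\tau^*_i\le0$.

The accelerations $b_n$ tend to zero, and so does the variation of $\xi$ within the cycle. After a further extraction, (9) gives $\langle c_i,e\rangle=h$ for one $h\in I$ and all $i$. Lemma 2.1(i) gives $\langle c_i,p_i^\pm+\tau_i^*e\rangle\ge\sigma(p_i^\pm+\tau_i^*e)$. Hence, for every $\tau$,

$$\sigma(p_i^\pm+\tau e)-h\tau\ \ge\ \langle c_i,p_i^\pm\rangle\ \ge\ \sigma(p_i^\pm+\tau_i^*e)-h\tau_i^*.$$

Thus $\tau_i^*\in[\underline\tau_h(p_i^\pm),\overline\tau_h(p_i^\pm)]$, and (7) gives $\pm\sum_i\tau_i^*>0$. This contradiction proves the claim.

Let $P=\max_\pm\sum_i|p_i^\pm|$. Decrease $t_0$ so that $Pt_0\le\pi_*$ and $K_*Pt_0\le\delta$. Give the $j$-th cycle the amplitude

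$$t_j=\min\{t_0,\ \varepsilon_{jm}/((2L+1)P)\}.$$

Since $(\varepsilon_n)$ is nonincreasing, $\sum t_j=\infty$ and $(2L+1)|\pi_n|\le\varepsilon_n$.

Use positive cycles until one ends with $\xi\ge-h_0+\delta$, then negative cycles until one ends with $\xi\le-h_0-\delta$, and repeat. By the claim, each phase ends. So $\xi_n=\langle x_n,e\rangle$ diverges.

Within a cycle $\xi$ varies by at most $\delta$, so $\xi_n\in-I$ for all $n$. Therefore $g(x_n)=f(z_n)+L|\pi_n|+\frac12|\pi_n|^2$. Also $g\ge f_L$, because $\varphi(\xi)\le\xi^2/2$. By Lemma 3.1(ii), $(x_n)$ is a trajectory for $g$. □

## 4. Exact thresholds when $A(0)$ is an ellipsoid

Assume now that $C=c+M^{1/2}\mathbb B$, and define

$$\omega(s):=\sup\{\operatorname{dist}(a-c,\mathbb R\,Mw):\ 0<|w|\le s,\ a\in A(w)\}.$$

We consider two conditions as $s\downarrow0$:

$$(\mathcal H_0)\quad\omega(s)\to0,\qquad\qquad(\mathcal H_1)\quad\omega(s)=O(s).$$

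Condition $(\mathcal H_0)$ is automatic in finite dimension. Indeed, if $w\to0$ with limiting direction $u$, every cluster point of the forces lies in $C$ and maximizes $\langle\cdot,u\rangle$ there. It therefore lies in $c+\mathbb R\,Mu$.

Condition $(\mathcal H_1)$ holds for $A=\partial\sigma+\Gamma$, where $\Gamma$ is monotone and Lipschitz with $\Gamma(0)=0$. For the isotropic laws $A=\partial[\theta(|\cdot|)]$ of [11], we even have $\omega\equiv0$.

The algorithm is unchanged when $(A,g)$ is replaced by $(A-c,\ g+\langle c,\cdot\rangle)$. This preserves strong convexity, and also supercoercivity, which means that $g(x)/|x|\to\infty$ as $|x|\to\infty$. **In the rest of this section we assume $c=0$.**

Put $(x\,|\,y):=\langle Mx,y\rangle$ and $\|\cdot\|:=\sigma$. Note that $\|M^{-1}b\|\le|b|/r$. Let $s_n:=\|d_n\|$ for $n\ge1$. If $s_n>0$, set

$$u_n=d_n/s_n,\qquad\alpha_n=\langle a_n,u_n\rangle\ge1,\qquad\rho_n=M^{-1}a_n-\alpha_nu_n,\qquad t_n=s_n/\alpha_n.$$

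Then $(\rho_n\,|\,u_n)=0$. If $s_n=0$, set $t_n=0$ and $\rho_n=0$. In both cases

$$d_n=-t_n(M^{-1}v_n+q_n),\qquad q_n:=M^{-1}b_n+\rho_n,\qquad\|\rho_n\|\le\bar\omega(s_n),\tag{10}$$

where $\bar\omega(s):=\omega(s/(r\lambda_1))/r$ and $\bar\omega(0):=0$. Moreover $t_n\le s_n$, and $t_n\ge rs_n/K_0$ whenever $|d_n|\le s_0$.

### 4.1. Decay of a smoothed energy

For $\mu>0$, consider the Moreau envelope

$$V(x):=\min_z\{g(z)+\|x-z\|^2/(2\mu)\}.$$

Its gradient $p(x)$ for $(\cdot\,|\,\cdot)$ satisfies $Mp(x)\in\partial g(x-\mu p(x))$. Write $p_n=p(x_n)$ and $\gamma=\lambda_1^2/6$. The gain over (4) in the next estimate is that $\varepsilon_n$ is multiplied by the length of the step.

**Proposition 4.1.** *There are $N\ge1$ and $\mu_0>0$, depending only on $A$ and $\lambda_1$, with the following property. Let $\varepsilon_n\to0$ and $0<\mu\le\mu_0$. Along any trajectory there is a sequence $(F_n)$ such that, for large $n$, $F_n\ge V(x_n)$ and:*

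*(i) if $s_n>N\mu$ (a long step), then $F_n\le F_{n-1}-\mu$;*

*(ii) if $s_n\le N\mu$ (a short step), then $|d_n|\le s_0$, $F_n=V(x_n)+k_n+\gamma|b_n|^2$, and*

$$F_n-F_{n-1}+\frac{s_n^2}{16N\mu}+\frac{t_n}4\|p_n\|^2+\gamma|b_n|^2\le s_n\Big(\frac{2\varepsilon_n}\mu+\|\rho_n\|^2\Big).\tag{11}$$

*Proof.* Let $W_n=V(x_n)+k_n$. For large $n$, the points of Proposition 2.1 satisfy $\|x_n-y_n\|\le\mu$. Hence $W_n\le E_n+\mu$. The subgradient inequality at $y_n$ gives

$$V(x_n)\ge g(y_n)-\mu|w_n|/r-\mu|w_n|^2/(2r^2).$$

If $|d_n|\le s_0$, then $|w_n|\le K_0+r/4+|b_n|$. In that case

$$E_n\le W_n+K_1\mu(1+|b_n|^2),$$

where $K_1$ depends only on $r$ and $K_0$. Choose $N=2K_0(K_1+3)/r$, and then $\mu_0$ with

$$N\mu_0\le rs_0,\qquad K_1\mu_0\le\gamma,\qquad5N\mu_0\le\gamma r^2.$$

Define $F_n=E_n+\mu$ at long steps and $F_n=W_n+\gamma|b_n|^2$ at short steps. In both cases, for large $n$,

$$W_n\le F_n,\qquad E_n\le F_n+K_1\mu.\tag{12}$$

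(i) At a long step, $\frac r2|d_n|\ge(K_1+3)\mu$. For large $n$ the error term in (4) is at most $\mu$. Thus $F_n\le E_{n-1}-(K_1+1)\mu\le F_{n-1}-\mu$.

(ii) Drop the index $n$ from $s,t,u,\alpha,q,b,\rho,\varepsilon$, and put

$$D=V(x_n)-V(x_{n-1})+\langle b,d_n\rangle.$$

By (2) and (12), $F_n-F_{n-1}\le D-2\gamma|b|^2$. This proves (11) if $s=0$.

Assume $s>0$. Set

$$\beta=(q\,|\,u)=\langle b,u\rangle,\qquad\kappa=\varepsilon/\mu+\|q\|^2/4.$$

For $0\le\tau\le s$, let $p=p(x_n-\tau u)$ and $\phi(\tau)=(p\,|\,u)$. Then $D=\int_0^s(\phi+\beta)\,d\tau$.

We have $M^{-1}v_n=-\alpha u-q$. Testing the enlargement inequality at the point $x_n-\tau u-\mu p$, with subgradient $Mp$, gives

$$(\alpha u+q+p\,|\,\tau u+\mu p)\le\varepsilon.\tag{13}$$

The components orthogonal to $u$ contribute at least $-\mu\|q\|^2/4$ to the left side. Hence

$$(\alpha+\beta+\phi)(\tau+\mu\phi)\le\mu\kappa.$$

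Either $\phi+\beta\le-1/2$, or the first factor exceeds $1/2$ and then $\phi\le-\tau/\mu+2\kappa$. Since $\tau\le N\mu$, in both cases

$$\phi+\beta\le-\frac\tau{2N\mu}+2\kappa+|\beta|.$$

Integration yields

$$D\le-\frac{s^2}{4N\mu}+2s\kappa+s|\beta|.\tag{14}$$

At $\tau=0$, inequality (13) also gives $\alpha\phi(0)\le2\kappa-\|p_n\|^2/2$. By convexity, $V(x_n)-V(x_{n-1})\le s\phi(0)$, so

$$D\le-\frac t2\|p_n\|^2+2s\kappa+s|\beta|.\tag{15}$$

Finally,

$$2s\kappa\le s\Big(\frac{2\varepsilon}\mu+\|\rho\|^2\Big)+\frac{N\mu}{r^2}|b|^2,\qquad s|\beta|\le\frac{s^2}{16N\mu}+\frac{4N\mu}{r^2}|b|^2.$$

Average (14) and (15), insert these bounds, and use $5N\mu\le\gamma r^2$. This gives (11). □

### 4.2. Convergence with nonsummable tolerances

**Theorem 4.1.** *Assume $(\mathcal H_0)$. If $g$ is strongly convex and $\varepsilon_n\to0$, every trajectory converges strongly.*

*Proof.* Let $\bar x$ minimize $g$, and normalize $g(\bar x)=0$. The envelopes $V$ are strongly convex uniformly in $\mu\le\mu_0$. So, with constants independent of $\mu$,

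$$K^{-1}\|x_n-\bar x\|^2\le V(x_n)\le K\|p_n\|^2.$$

Put $\vartheta=\mu+\bar\omega(N\mu)^2$. For large $n$, the right side of (11) is at most $\vartheta s_n$.

Call a short step *bad* if $F_n-F_{n-1}>-\vartheta s_n$. At a bad step of large index,

$$\tfrac14t_n\|p_n\|^2+\gamma|b_n|^2<2\vartheta s_n.$$

Thus $s_n>0$, and $\|p_n\|^2$, $|b_n|^2$ and $k_n$ are all at most $K\vartheta$. Hence $F_n\le K\vartheta$. At the other steps of large index, $F_n$ does not increase.

Suppose that for some $\mu$ there are only finitely many bad steps. Since $F_n\ge0$, there are then finitely many long steps, and $\sum s_n<\infty$.

Otherwise $\limsup\|x_n-\bar x\|^2\le K\vartheta$ for every $\mu\le\mu_0$. Letting $\mu\to0$ and using $(\mathcal H_0)$, we get $x_n\to\bar x$. □

**Theorem 4.2.** *Assume $(\mathcal H_1)$, with $c=0$. If $\operatorname{argmin}g\neq\emptyset$ and $\sum\varepsilon_n^2<\infty$, every trajectory either has finite length or converges weakly to a minimizer of $g$.*

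*Proof.* At short steps, $\|\rho_n\|\le Ks_n$. Fix $\mu$ so small that $s_n\|\rho_n\|^2\le s_n^2/(64N\mu)$ at these steps. We also have

$$2s_n\varepsilon_n/\mu\le s_n^2/(64N\mu)+64N\varepsilon_n^2/\mu.$$

Therefore (11) gives

$$F_n-F_{n-1}+\frac{s_n^2}{32N\mu}+\frac{t_n}4\|p_n\|^2\le\frac{64N}\mu\varepsilon_n^2.$$

The sequence $(F_n)$ is bounded below. It follows that it converges, that there are finitely many long steps, and that

$$\sum s_n^2<\infty,\qquad\sum t_n\|p_n\|^2<\infty.$$

In particular $k_n,b_n\to0$, so $V(x_n)$ converges. Moreover $\|q_n\|\le K(s_n+s_{n-1})$ for large $n$. Hence $\sum t_n\|q_n\|$ and $\sum t_n\varepsilon_n$ are finite.

Let $\bar x\in\operatorname{argmin}g$. Then $\langle v_n,x_n-\bar x\rangle\ge-\varepsilon_n$, and (10) gives

$$\|x_n-\bar x\|^2-\|x_{n-1}-\bar x\|^2\le2(d_n\,|\,x_n-\bar x)\le2t_n\varepsilon_n+t_n\|q_n\|\big(1+\|x_n-\bar x\|^2\big).$$

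Thus $\|x_n-\bar x\|$ converges for every minimizer $\bar x$.

If the length is infinite, then $\sum t_n=\infty$ and $\liminf\|p_n\|=0$. Since $V(x_n)-\min V\le\|p_n\|\,\|x_n-\bar x\|$, the limit of $V(x_n)$ is $\min V$. Every weak cluster point therefore minimizes $V$, and hence $g$. These two properties imply weak convergence by Opial's lemma [20]. □

### 4.3. Optimality

**Proposition 4.2.** *Assume $(\mathcal H_1)$ and $\dim H\ge2$. If $(\varepsilon_n)$ is nonincreasing and $\sum\varepsilon_n^2=\infty$, some continuous supercoercive potential has a trajectory that does not converge weakly.*

*Proof.* Let $e,e'$ be orthonormal for $(\cdot\,|\,\cdot)$. Start from $x_{-1}=x_0=0$ and prescribe

$$d_{3j-2}=h_je'+\varsigma_jh_j^2e,\qquad d_{3j-1}=-h_je'+\varsigma_jh_j^2e,\qquad d_{3j}=0.$$

Here $\varsigma_j=\pm1$ and $h_j=\kappa\min(1,\varepsilon_{3j})$, with $0<\kappa\le1/2$ to be fixed.

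Let $\xi_n=(x_n\,|\,e)$. Use the sign $+$ until $\xi_{3j}\ge1/2$, then the sign $-$ until $\xi_{3j}\le-1/2$, and repeat. Since $\sum h_j^2=\infty$, the sequence $(\xi_n)$ diverges. It stays in $[-1,1]$.

Choose $a_n\in A(d_n/\lambda_n)$, with $a_{3j}=0$, and put $v_n=-a_n-b_n$. In the $j$-th block, $|b_n|\le Kh_j$. At its two nonzero steps, $(\mathcal H_1)$ gives, for small $\kappa$,

$$|\langle a_n,e\rangle|=|\alpha_n(u_n\,|\,e)+(\rho_n\,|\,e)|\le Kh_j.$$

These constants do not depend on $\kappa$. Also $|v_n|\le L$ for small $\kappa$.

Let $R\mathbb B$ contain the sequence, and set

$$g=L\operatorname{dist}(\cdot,[-e,e])+\operatorname{dist}(\cdot,R\mathbb B)^2.$$

The affine function $\langle v_n,\cdot\rangle-|\langle v_n,e\rangle|$ lies below $g$. At $x_n$, the gap between them is at most

$$2L|x_n-\xi_ne|+2|\langle v_n,e\rangle|\le Kh_j.$$

For small $\kappa$ this is at most $\varepsilon_n$, so $v_n\in\partial_{\varepsilon_n}g(x_n)$. □

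In infinite dimension, shaking removes the effect of friction on strong convergence. We use two published results.

* **Baillon's example** [6]. There is a potential $f_0$ on $\ell^2$, having minimizers, and a solution of $\dot z+\partial f_0(z)\ni0$ that converges weakly but not strongly.
* **Kobayashi's inequality** [17]. Let $z$ solve $\dot z+\partial f(z)\ni0$, and let $\zeta\in\partial f(z(0))$. If $\hat z_0=z(0)$ and $\hat z_n=(I+t_n\partial f)^{-1}\hat z_{n-1}$, then $\|\hat z_n-z(t_1+\dots+t_n)\|\le\|\zeta\|\,(t_1^2+\dots+t_n^2)^{1/2}$.

**Proposition 4.3.** *Assume $(\mathcal H_0)$ and $\dim H=\infty$. If $(\varepsilon_n)$ is nonincreasing and $\sum\varepsilon_n=\infty$, some continuous supercoercive potential has a trajectory that does not converge strongly.*

*Proof.* Take $e$ with $\|e\|=1$ and a closed subspace $Y$, orthogonal to $e$ for $(\cdot\,|\,\cdot)$, such that $(Y,\|\cdot\|)$ is isometric to $\ell^2$. Place Baillon's example in $Y$.

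The speed of $z$ is bounded after any positive time [8]. After shifting time and scaling $f_0$, we may assume that it is at most $1/2$. Then $z$ also solves $\dot z+\partial f(z)\ni0$ for the $\frac12$-Lipschitz convex function

$$f(y)=\inf_{y'\in Y}\{f_0(y')+\tfrac12\|y-y'\|\},$$

because subgradients of $f_0$ of norm at most $1/2$ are subgradients of $f$. Condition (5) holds with $\eta=r/2$. Put

$$3\delta:=\limsup_{t,t'\to\infty}\|z(t)-z(t')\|>0.$$

Apply (6) with $z_0=z(0)$, $\pi_{2j-1}=h_je$ and $\pi_{2j}=0$, where

$$0<h_j\le\bar h_j:=\min\{\pi_*,\varepsilon_{2j-1}/(2L+1)\}/|e|.$$

By Lemma 3.1, $h_j\le s_n\le K_2h_j$ for $n\in\{2j-1,2j\}$, with $K_2$ independent of $(h_j)$.

We can arrange that $\sum h_j=\infty$ while

$$S:=\sum_jh_j\big(h_j+\bar\omega(K_2h_j)\big)$$

is as small as we please. Indeed, $\sum_j\min(\bar h_j,h)=\infty$ for every $h>0$. Given $S_0>0$, we may thus split the indices into consecutive finite blocks, with $\sum h_j=1$ on each block and $h_j+\bar\omega(K_2h_j)\le2^{-k}S_0$ on the $k$-th block.

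Let $P$ be the orthogonal projection onto $Y$ for $(\cdot\,|\,\cdot)$. Projecting (10) gives, in $(Y,\|\cdot\|)$,

$$z_n=(I+t_n\partial f)^{-1}(z_{n-1}-t_nPq_n).$$

Resolvents are nonexpansive. With $T_n=t_1+\dots+t_n$, Kobayashi's inequality therefore yields

$$\|z_n-z(T_n)\|\le\tfrac12\Big(\sum_kt_k^2\Big)^{1/2}+\sum_kt_k\|q_k\|\le K(\sqrt S+S)\le\delta$$

for small $S$. Now $T_n\to\infty$, $t_n\to0$, and $z$ is bounded and Lipschitz. Hence $(z_n)$ is bounded and not Cauchy. The same is true of $(x_n)$, because $z_n=Px_n$ and $(\pi_n)$ is bounded.

By Lemma 3.1(ii), $(x_n)$ is a trajectory for $g=f_L+\operatorname{dist}(\cdot,R\mathbb B)^2$ when $R$ is large. □

## 5. Main result

Fix $A$, $(\lambda_n)$ and $(\varepsilon_n)$, and consider the following properties.

* $(\mathcal P_1)$ For every strongly convex potential, every trajectory converges strongly.
* $(\mathcal P_2)$ For every supercoercive potential, every trajectory converges weakly.
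* $(\mathcal P_3)$ For every supercoercive potential, every trajectory converges strongly.

**Theorem 5.1.** *Let $\dim H\ge3$, and let $A$ be maximal monotone with $\operatorname{dom}A=H$ and $0\in\operatorname{int}A(0)$. Let $(\lambda_n)$ be positive and nondecreasing, and $(\varepsilon_n)$ nonnegative and nonincreasing.*

*(i) If $A(0)$ is not an ellipsoid, each of $(\mathcal P_1)$, $(\mathcal P_2)$, $(\mathcal P_3)$ is equivalent to $\sum\varepsilon_n<\infty$.*

*(ii) If $A(0)$ is an ellipsoid and $(\mathcal H_0)$ holds, $(\mathcal P_1)$ is equivalent to $\varepsilon_n\to0$. If moreover $\dim H=\infty$, $(\mathcal P_3)$ is equivalent to $\sum\varepsilon_n<\infty$.*

*(iii) If $A(0)$ is an ellipsoid and $(\mathcal H_1)$ holds, $(\mathcal P_2)$ is equivalent to $\sum\varepsilon_n^2<\infty$.*

*The same statements hold with $\partial_{\varepsilon_n}g$ in place of $(\partial g)^{\varepsilon_n}$.*

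*Proof.* Strongly convex potentials are supercoercive, and supercoercive potentials attain their minimum. Sufficiency thus follows from Theorems 2.1, 4.1 and 4.2. Necessity follows from Theorem 3.1 in (i), from Corollary 3.1 and Proposition 4.3 in (ii), and from Proposition 4.2 in (iii). All the counterexamples use $\varepsilon$-subgradients. □

In finite dimension at least three, $(\mathcal H_0)$ is automatic, so the theorem settles $(\mathcal P_1)$ for every dry friction law. Among nonincreasing tolerances, a law accepts either all those that vanish or only the summable ones.

**Example 5.1.** Let $H=\mathbb R^3$, $A=\partial(|x_1|+|x_2|+|x_3|)$, $\lambda_n=1$ and

$$g(x)=\tfrac12|x|^2+2\operatorname{dist}(x,\mathbb R\mathbf 1),\qquad\mathbf 1=(1,1,1).$$

Let $(\varepsilon_n)$ be nonincreasing and nonsummable, and put $t_j=\min(1/8,\varepsilon_{3j}/4)$. Starting from rest at $0$, the $j$-th cycle adds $\varsigma_jt_j$ to each coordinate in turn, where $\varsigma_j=\pm1$.

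Suppose that a cycle starts at $\xi\mathbf 1$ with $|\xi|\le1/4$. The two resting coordinates can supply any total friction in $[-2,2]$. So we can choose $a_n$ with $\langle a_n+b_n,\mathbf 1\rangle=-3\xi$. Then $|v_n|\le\sqrt3+1/4<2$, and hence $v_n\in\partial g(\xi\mathbf 1)$. The subgradient gap at $x_n$ is at most $t_j^2+4\sqrt{2/3}\,t_j\le\varepsilon_n$.

Going up until $\xi\ge1/8$, then down until $\xi\le-1/8$, and so on, produces a trajectory that oscillates forever.

For isotropic laws the outcome is different.

**Corollary 5.1** (Case $A=\partial[\theta(|\cdot|)]$)**.** *Let $2\le\dim H<\infty$, and let $\theta:\mathbb R_+\to\mathbb R$ be convex and $C^1$ with $\theta'(0)>0$. Assume nondecreasing steps and nonincreasing tolerances. Then all trajectories converge, for all potentials having a minimizer, if and only if $\sum\varepsilon_n^2<\infty$. In that case the limit satisfies $\operatorname{dist}(0,\partial g(x_\infty))\le\theta'(0)$.*

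*Proof.* Here $C=\theta'(0)\mathbb B$ and $\omega\equiv0$. Apply Theorem 4.2, Proposition 4.2 and Theorem 2.1(ii). □

**Further remarks. Open cases.** Our sufficient conditions hold in every dimension and without monotonicity of $(\varepsilon_n)$. Theorem 3.1 needs several consecutive inexact steps, and we do not know the exact criterion for irregular tolerances. We have also left open non-elliptic friction sets in the plane, and ellipsoidal laws that violate the regularity conditions in Theorem 5.1.
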